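\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Common shifts for the resolvent of fractional powers with variable step size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many fixed shifts of a self-adjoint positive operator $\mathcal L$ are needed to approximate $(I+h\mathcal L^\alpha)^{-1}$ for all step sizes $h$ in a compact set. The formula holds for fixed $0<\alpha<1$ and small tolerance $\varepsilon$, in the worst case over a bounded or unbounded spectral interval, up to an explicit remainder. The lower bound allows complex shifts, while the upper bound uses real ones. The answer changes at $\alpha=1/2$. Above this value, the terms of a long geometric progression of step sizes cost on average $2-1/\alpha$ extra inversions each, until their ratio falls to $\exp(2\pi^2/\ln(1/\varepsilon))$. For spectrum in $[1,\kappa]$, the number of shifts needed for all $h>0$ together is asymptotic to $\max\{\alpha,1/2\}\pi^{-2}\ln\kappa\,\ln(1/\varepsilon)$ as $\kappa\to\infty$ and $\varepsilon\to0$.
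\end{abstract}

\section{Introduction}

Let $\mathcal L$ be a self-adjoint operator in a Hilbert space, with spectrum contained in $\Sigma=[1,\kappa]$, $1<\kappa\le\infty$. For $\kappa=\infty$ we read $\Sigma=[1,+\infty)$ and $1/\kappa=0$. For $0<\alpha<1$, implicit integrators for the equation $v'=-\mathcal L^\alpha v+g$ call for the resolvent
\[
\mathcal R_{h,\alpha}(\mathcal L)=(I+h\mathcal L^\alpha)^{-1},
\]
where the step size $h>0$ is proportional to the time step. A rational approximation of degree $n$ reduces this task to $n$ inversions of shifts of $\mathcal L$. Denich, Dolce and Novati \cite{DDN} obtain such approximations by applying the Gauss-Laguerre rule to Kato's integral representation. Their shifts are proportional to $h^{-1/\alpha}$, so every factorization must be recomputed when the step changes. Here we ask how many shifts are needed if they are chosen once for a whole set $H$ of step sizes.

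Write the tolerance as $\varepsilon=e^{-L}$, and let $\Pi_n$ denote the complex polynomials of degree at most $n$. We define $q=q(L,H,\kappa)$ as the least $n$ for which there is $Q\in\Pi_n$, without zeros in $\Sigma$, such that
\begin{equation}\label{defq}
\min_{P\in\Pi_n}\ \sup_{\lambda\in\Sigma}\left|\frac1{1+h\lambda^\alpha}-\frac{P(\lambda)}{Q(\lambda)}\right|\le e^{-L}\qquad\text{for every }h\in H.
\end{equation}
By the spectral theorem, the supremum is the worst error in operator norm over all such $\mathcal L$.

Theorem \ref{main} gives a formula for $q$ for every compact $H$, when $\alpha$ is fixed and $L$ is large. We describe two special cases. Set
\[
\nu=\max\{0,\,2-1/\alpha\}.
\]
First let $\kappa=\infty$ and $\ell>0$. Let $H$ be the geometric progression of $K\ge\ell+1$ step sizes from $1$ down to $e^{-\ell}$, or the whole interval $[e^{-\ell},1]$, in which case we put $K=\infty$. Then
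\begin{equation}\label{ladder}
q=\frac{L^2+2L\ell}{4\pi^2\alpha}+\nu\min\left\{K,\frac{L\ell}{2\pi^2}\right\}+O\big((L+\ell)\ln L\big).
\end{equation}
Next let $\kappa<\infty$ and $H=(0,+\infty)$. Then
\begin{equation}\label{allh}
q=\frac{\max\{\alpha,1/2\}}{\pi^2}\,L\ln\kappa+O(L+\ln\kappa\,\ln L).
\end{equation}
In both formulas the implied constant depends only on $\alpha$.

Up to the remainder in (\ref{ladder}), intermediate step sizes are therefore free for $\alpha\le1/2$. For $\alpha>1/2$ each of them costs the fraction $\nu$ of an inversion, until the progression is as expensive as the interval. This cost is an average, visible when $K$ and $L\ell$ are large compared with the remainder. It enters at leading order when $\ell$ is proportional to $L$, so that the smallest step is a power of the tolerance, and $K$ is at least of order $L^2$.

The threshold comes from a feature of the error analysis in \cite{DDN}. Kato's integrand has two families of poles, one moving with $\lambda$ and one belonging to the density, and they are equally far from the real axis when $\alpha=1/2$. Our lower bound shows that, when many step sizes share their shifts, the second family limits every rational approximation, whether or not it comes from quadrature.

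For a single step size, Pad\'e-type approximations are studied in \cite{AN} and best uniform approximations in \cite{HLMM}. For $H=\{1\}$ and $\kappa=\infty$ our formula gives $q\sim L^2/(4\pi^2\alpha)$, the classical rate for a power singularity \cite{Stahl}, and we claim nothing new there. The closest earlier results concern poles that do not depend on the parameters. For $\kappa<\infty$, poles of Zolotarev type serve all Cauchy-Stieltjes functions at the rate $\exp(-\pi^2n/\ln(16\kappa))$, see \cite{BR,MR}. Zolotarev poles are applied to parametric fractional diffusion in \cite{DHS}. This rate gives about $\pi^{-2}L\ln\kappa$ shifts. Formula (\ref{allh}) multiplies that count by $\max\{\alpha,1/2\}$ and shows that the new constant is optimal. The trapezoidal rule for Kato's integral also has fixed shifts, but for $\alpha>1/2$ the usual strip estimate \cite{TW} requires a density of nodes larger than that of (\ref{allh}) by the factor $1/(2-2\alpha)$. Shared poles for the exponential are treated in \cite{DKZ,GS}. We are not aware of earlier bounds for (\ref{defq}) that capture its dependence on $H$.

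Several of our tools are classical. Quadrature at the zeros of $E+E^*$ is modeled on the theory of de Branges \cite{dB}, the auxiliary points are a variant of Fekete points \cite{ST}, and the linear tapering of the density of poles is explained in \cite{TNW}. The last step of the lower bound is Newman's integration of the logarithm of a Blaschke product \cite{Newman}.

Section \ref{S2} introduces the quantities that determine $q$ and states the main theorem. Section \ref{S3} constructs a rule with infinitely many nodes and estimates its error, and Section \ref{S4} truncates it. The lower bound is proved in Section \ref{S5}. Formulas (\ref{ladder}) and (\ref{allh}) are derived in Section \ref{S6}.

\section{The number of common shifts}\label{S2}

From now on $C$, $c$ and all implied constants are positive and depend only on $\alpha$, and $L$ is sufficiently large in terms of $\alpha$. We write $y=x+it$ for the points of the strip $S=\{|t|\le\pi\}$, and $F^*(y)=\overline{F(\bar y)}$.

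\subsection{The integral representation and its poles}

With $\lambda=e^u$ and $h=e^{-\alpha s}$, Kato's formula \cite{Kato}, \cite[Section 2]{DDN} becomes
\begin{equation}\label{kato}
\begin{gathered}
f_s(u):=\frac1{1+e^{\alpha(u-s)}}=\int_{\mathbb R}\frac{w(y-s)}{1+e^{u-y}}\,dy,\\
w(y)=\frac{\sin(\alpha\pi)}{2\pi\,(\cosh(\alpha y)+\cos(\alpha\pi))}.
\end{gathered}
\end{equation}
Here $\int_{\mathbb R}w=1$. The integrand has poles at $u\pm i\pi$, on the boundary of $S$. The only other poles that can lie in $S$ are the simple poles of $w(y-s)$ at
\[
s\pm i\theta,\qquad \theta=\pi/\alpha-\pi.
\]
They are interior to $S$ exactly when $\alpha>1/2$, and in this case
\begin{equation}\label{nu}
\pi-\theta=\pi\nu,\qquad \frac{\pi+\theta}{2\pi}+\frac\nu2=1.
\end{equation}

Let $H\subset(0,+\infty)$ be compact and nonempty. In the new variables the spectrum and the step sizes are $X=\ln\Sigma$ and $J=\{-\alpha^{-1}\ln h:h\in H\}$. We define
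\begin{gather*}
\phi(x)=\max\{0,\,L-\alpha\dist(x,J)\},\\
V=\frac1{2\pi^2}\int_X\phi(x)\,dx,\qquad W=\big|\{x\in X:\phi(x)>0\}\big|.
\end{gather*}

\subsection{The effective number of step sizes}

The map $y\mapsto e^{y/2}$ sends the interior of $S$ onto the right half-plane. It gives the Green function
\begin{equation}\label{green}
G(x+it,x'+it')=\frac12\ln\left(1+\frac{\cos(t/2)\cos(t'/2)}{\sinh^2\frac{x-x'}4+\sin^2\frac{t-t'}4}\right).
\end{equation}
We shall use the identity
\begin{equation}\label{mass}
\int_{\mathbb R}G(x+it,x'+it')\,dx=(\pi+\min\{t,t'\})(\pi-\max\{t,t'\}).
\end{equation}
It holds because the left side, as a function of $t$, vanishes at $\pm\pi$ and is affine on each side of $t'$, where its slope drops by $2\pi$.

For $\alpha>1/2$ put
\[
\gamma(x)=G(x+i\theta,i\theta)=\frac12\ln\left(1+\frac{\cos^2(\theta/2)}{\sinh^2(x/4)}\right),\qquad \delta=\frac{2\pi^2}{\alpha L}.
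\]
The function $\gamma$ is even. It is decreasing and convex on $(0,+\infty)$, since $-\ln\sinh(x/4)$ is decreasing and convex and $v\mapsto\ln(1+e^v)$ is increasing and convex. Moreover $\gamma(x)\le C-\ln|x|$ for $|x|\le1$, and $\gamma(x)\le Ce^{-|x|/2}$ for $|x|\ge1$. By (\ref{mass}),
\begin{equation}\label{delta}
\frac1\delta\int_{\mathbb R}\gamma=\frac{\nu L}2.
\end{equation}
We call a finite set $Z\subset\mathbb R$ \emph{admissible} if
\begin{equation}\label{adm}
\sum_{z'\in Z\setminus\{z\}}\gamma(z-z')\le\frac{\nu L}2\qquad\text{for every }z\in Z.
\end{equation}
For $\alpha\le1/2$ only the empty set is called admissible. Let $N$ be the largest cardinality of an admissible subset of $J\cap X$. It measures how many step sizes can be distinguished at the given tolerance, and we evaluate it in the main cases in Section \ref{S6}.

\begin{theorem}\label{main}
For every $0<\alpha<1$ there are $C$ and $L_0$ such that, for all $1<\kappa\le\infty$, all nonempty compact $H\subset(0,+\infty)$ and all $L\ge L_0$,
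\[
|q-V-\nu N|\le C(L+W\ln L).
\]
Moreover, the tolerance $e^{-L}$ is attained for all $h\in H$ by approximations
\begin{equation}\label{form}
\sum_{j=1}^n d_j(h)\,\sigma_j(\sigma_jI+\mathcal L)^{-1},\qquad n\le V+\nu N+C(L+W\ln L),
\end{equation}
with distinct $\sigma_j>0$ independent of $h$, and real coefficients satisfying $\sum_j|d_j(h)|\le C\ln L$.
\end{theorem}

The operators $\sigma_j(\sigma_jI+\mathcal L)^{-1}$ are contractions, so the last bound limits cancellation in (\ref{form}).

\subsection{Admissible sets}

With an admissible set $Z$ we associate
\[
U(y)=\sum_{z\in Z}G(y,z+i\theta),\qquad B(y)=\prod_{z\in Z}\frac{\sinh((y-z-i\theta)/4)}{\cosh((y-z+i\theta)/4)}.
\]
Then $B$ is analytic on $S$ and $|B|=e^{-U}$. In particular $|B|=1$ on $\partial S$. For $Z=\emptyset$ we have $U=0$ and $B=1$.

\begin{lemma}\label{pack}
Let $\alpha>1/2$ and let $Z$ be admissible. Then:
\begin{itemize}
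\item[(a)] every interval of length $1$ contains at most $CL$ points of $Z$;
\item[(b)] $U(x)\le(\alpha-1/2)L+C\ln L$ for all real $x$;
\item[(c)] if $Z\subset[a,b]$, then $\#Z\le(b-a)/\delta+C(L+(b-a)\ln L)$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $Z\ne\emptyset$. Part (a) follows from (\ref{adm}) and $\gamma\ge\gamma(1)>0$ on $[-1,1]$.

Between consecutive points $z<z'$ of $Z$, the function $U(x+i\theta)-\gamma(x-z)-\gamma(x-z')$ is convex, and it is at most $\nu L/2$ at both ends. Outside the convex hull of $Z$ we subtract the nearest term and use monotonicity instead. Hence
\[
U(x+i\theta)\le\nu L/2+2\gamma(\dist(x,Z)),\qquad x\in\mathbb R.
\]
By (a), the integral of $\gamma(\dist(x,Z))$ over any unit interval is at most
\begin{equation}\label{excess}
\gamma(1/L)+CL\int_{-1/L}^{1/L}\gamma\le C\ln L.
\end{equation}

In the strip $-\pi<t<\theta$, of width $\pi/\alpha$, the function $U$ is harmonic. It vanishes on the lower side and at infinity, and its singularities on the upper side are logarithmic. It is therefore the Poisson integral of its values on the upper side. At a real point the Poisson kernel of that side is $\alpha w$, so
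\[
U(x)=\alpha\int_{\mathbb R}w(x-v)\,U(v+i\theta)\,dv\le\alpha\nu L/2+C\ln L,
\]
by (\ref{excess}) and the exponential decay of $w$. This is (b).

Finally, $\#Z\int\gamma=\int U(x+i\theta)\,dx$. The interval $[a-1,b+1]$ contributes at most $(b-a+3)(\nu L/2+C\ln L)$, and its complement at most $CL$, by (a). Now (c) follows from (\ref{delta}).
\end{proof}

\begin{lemma}\label{fekete}
If $\alpha>1/2$, there is an admissible $Z\subset J$ such that $U(s+i\theta)\ge\nu L/2$ for every $s\in J$.
\end{lemma}

\begin{proof}
Among the finite subsets of $J$, maximize
\[
\frac{\nu L}2\,\#Z-\sum_{z,z'\in Z,\ z<z'}\gamma(z-z').
\]
Since $J$ is compact, the sum grows at least quadratically in $\#Z$, and it attains its minimum for each possible cardinality. So a maximizer exists. Comparison with $Z\setminus\{z\}$ gives (\ref{adm}). Comparison with $Z\cup\{s\}$ gives the second property for $s\in J\setminus Z$, while $U(s+i\theta)=+\infty$ for $s\in Z$.
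\end{proof}

\section{The quadrature rule}\label{S3}

\subsection{Nodes and coefficients}

Let $Z$ be as in Lemma \ref{fekete} if $\alpha>1/2$, and $Z=\emptyset$ otherwise. Set $A=8\ln L$ and
\begin{equation}\label{E}
\begin{aligned}
m(y)&=A+\pi^{-3/2}\int_{\mathbb R}\phi(v)e^{-(y-v)^2/\pi^2}dv,\\
E(y)&=B(y)\exp\left(-\frac{m(y)}2+\frac i{2\pi}\int_0^ym(v)\,dv\right).
\end{aligned}
\end{equation}
The function $m$ is entire. Its kernel has integral $1$ for every complex $y$, and $\phi$ is $1$-Lipschitz. Thus $|m(y)-A-\phi(x)|\le e\sqrt\pi<5$ on $S$, and
\begin{equation}\label{modE}
|E(y)|=\exp\left(-\frac{\pi+t}{2\pi}\,(A+\phi(x))-U(y)+O(1)\right).
\end{equation}

The nodes will be the zeros of $D=E+E^*$. For $0<t\le\pi$, formula (\ref{green}) gives $U(y)\ge U(\bar y)$. Since $\operatorname{Re}m>0$ on $S$, we get $|E(y)|<|E^*(y)|$ there. So all zeros of $D$ in $S$ are real.

On the real axis write $E=|E|e^{i\psi}$ with $\psi$ continuous. The Cauchy-Riemann equations give
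\begin{equation}\label{phase}
\psi'(x)=\frac{m(x)}{2\pi}+\sum_{z\in Z}\beta(x-z),\qquad \beta(x)=\partial_tG(x+it,i\theta)\big|_{t=0}.
\end{equation}
When $\alpha>1/2$, it follows from (\ref{green}) and (\ref{mass}) that
\begin{equation}\label{beta}
0\le\beta(x)\le Ce^{-|x|/2},\qquad \int_{\mathbb R}\beta=\pi-\theta=\pi\nu.
\end{equation}
With Lemma \ref{pack}(a), this gives $1\le\psi'\le CL$ for every $\alpha$. Since $D=2|E|\cos\psi$ on $\mathbb R$, the zeros of $D$ are simple and are determined by
\begin{equation}\label{nodes}
\psi(y_j)=(j+1/2)\pi,\qquad j\in\mathbb Z.
\end{equation}
A unit interval contains at most $CL$ of them. By (\ref{beta}), each point of $Z$ advances the phase by $\pi\nu$, which accounts for the fractional cost of a step size.

Fix $s\in J$. If $\alpha\le1/2$, set $\omega_s=0$. If $\alpha>1/2$, set
\[
e_s=E(s+i\theta),\qquad \omega_s(y)=i\operatorname{Im}e_s-i\operatorname{Re}e_s\,\frac{\sin(y-s)}{\sinh\theta}.
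\]
Then $E-\omega_s$ vanishes at $s+i\theta$, and $E^*+\omega_s$ vanishes at $s-i\theta$. From (\ref{modE}), (\ref{nu}), Lemma \ref{fekete} and $\phi(s)=L$ we obtain
\begin{equation}\label{omega}
|\omega_s|\le Ce^{-L-A/2}\qquad\text{on }S.
\end{equation}
The coefficients of the rule are
\begin{equation}\label{coef}
c_j(s)=\frac{\pi\,w(y_j-s)}{\psi'(y_j)}\left(1+\frac{\omega_s(y_j)}{E^*(y_j)}\right).
\end{equation}
They are real, because $\omega_s(y_j)$ and $E^*(y_j)$ are purely imaginary. For $\alpha>1/2$, Lemma \ref{pack}(b) and (\ref{modE}) give $|E^*|\ge L^{-C}e^{-\alpha L}$ on $\mathbb R$. As $\alpha<1$, it follows from (\ref{omega}) that $|\omega_s/E^*|\le1/2$ there. In all cases, therefore,
\begin{equation}\label{pos}
0<c_j(s)\le Ce^{-\alpha|y_j-s|}.
\end{equation}

\subsection{Error estimate in the scalar case}

\begin{proposition}\label{quad}
For all $s\in J$ and $u\in\mathbb R$,
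\[
\left|f_s(u)-\sum_{j\in\mathbb Z}\frac{c_j(s)}{1+e^{u-y_j}}\right|\le\frac{e^{-L}}4.
\]
\end{proposition}

\begin{proof}
Let $g(y)$ be the integrand in (\ref{kato}). Put $T=\pi-1/L$ and choose $0<\tau<\min\{\theta,T\}$. Then
\[
f_s(u)=\int_{t=\tau}g\,\frac{E-\omega_s}D\,dy+\int_{t=\tau}g\,\frac{E^*+\omega_s}D\,dy.
\]
We move the first line up to $t=T$ and the second down to $t=-T$. To justify this, note that $\phi$ has compact support and $Z$ is finite. Hence, uniformly in $S$ and for some real $\eta_\pm$,
\[
D(y)=2e^{-A/2}\cos\left(\frac{Ay}{2\pi}+\eta_\pm\right)+o(1),\qquad x\to\pm\infty.
\]
So $|D|$ is bounded below on a sequence of vertical segments tending to each end of $S$. The integrals over these segments tend to zero, since $g$ decays exponentially.

If the poles $s\pm i\theta$ are crossed, they are cancelled by the respective numerators. The only residues thus come from the second integral at the nodes, where $E^*(y_j)/D'(y_j)=i/(2\psi'(y_j))$. Multiplying them by $-2\pi i$, we find
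\[
f_s(u)-\sum_j\frac{c_j(s)}{1+e^{u-y_j}}=\int_{t=T}g\,\frac{E-\omega_s}D\,dy+\int_{t=-T}g\,\frac{E^*+\omega_s}D\,dy.
\]
Since $\omega_s^*=-\omega_s$, the two integrals are complex conjugates.

On $t=T$, formula (\ref{green}) gives $G(\bar y,z+i\theta)\le CL^{-1}e^{-|x-z|/2}$ for $z\in Z$, so $U(\bar y)\le C$ by Lemma \ref{pack}(a). Hence (\ref{modE}) yields
\[
|E^*(y)|\ge c,\qquad |E(y)|\le Ce^{-A-\phi(x)},\qquad |D(y)|\ge c/2.
\]
On the same line $|1+e^{u-y}|\ge\sin(1/L)$. Also $|w(y-s)|\le CLe^{-\alpha|x-s|}$, because $|T-\theta|\ge1/L$. Finally,
\[
e^{-\phi(x)-\alpha|x-s|}\le\min\{e^{-L},e^{-\alpha|x-s|}\},
\]
and the integral of the right side is at most $CLe^{-L}$. With (\ref{omega}), the error is at most $CL^3e^{-L-A/2}=CL^{-1}e^{-L}$.
\end{proof}

Letting $u\to-\infty$ and using (\ref{pos}), we also obtain
\begin{equation}\label{sum}
\sum_jc_j(s)\le2.
\end{equation}

\section{A truncated rule}\label{S4}

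We now reduce the rule to a finite one, and so prove the upper bound in Theorem \ref{main}. First we discard the nodes with $\alpha\dist(y_j,J)>L+A$. By (\ref{pos}) and the bound on the number of nodes in a unit interval, this changes the sum by at most $CLe^{-L-A}\le e^{-L}/4$.

Next we replace the remaining nodes that lie far outside $X$. Let $M=\lceil L\rceil+2$. For $y_j<-1$, the term of the rule is $c_j(s)\,\sigma/(\sigma+\lambda)$ with $\sigma=e^{y_j}<1/e$. We replace $\sigma/(\sigma+\lambda)$ by its polynomial interpolant, in the variable $\sigma$, at the $M$ Chebyshev zeros $\sigma_k$ of $[0,1/e]$. For $\lambda\ge1$ the error is
\[
\frac\lambda{\sigma+\lambda}\prod_{k=1}^M\frac{|\sigma-\sigma_k|}{\sigma_k+\lambda}\le e^{-M}.
\]
If $\kappa<\infty$ and $y_j>\ln\kappa+1$, we write $\sigma/(\sigma+\lambda)=1/(1+\lambda v)$ with $v=1/\sigma$, and interpolate in $v$ at the $M$ Chebyshev zeros $v_k$ of $[0,1/(e\kappa)]$. For $\lambda\in\Sigma$ the error is
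\[
\frac1{1+\lambda v}\prod_{k=1}^M\frac{\lambda|v-v_k|}{1+\lambda v_k}\le e^{-M}.
\]
These replacements introduce at most $2M$ shifts, independent of $s$. By (\ref{sum}), the total error is at most $e^{-L}/2+2e^{-M}<e^{-L}$. The result has the form (\ref{form}). The Lebesgue constant of the Chebyshev zeros is $O(\ln M)$, so (\ref{pos}) and (\ref{sum}) give $\sum_j|d_j(h)|\le C\ln L$.

It remains to count the nodes that we kept, namely those in
\[
\Omega=\{x\in[-1,\ln\kappa+1]:\alpha\dist(x,J)\le L+A\}.
\]
The components of $\{\phi>0\}$ have length at least $2L/\alpha$, so at most $2+W/L$ of their endpoints lie in $X$. A point of $\Omega\cap X$ at which $\phi=0$ is within $A/\alpha$ of one of these endpoints or of an endpoint of $X$. Hence $|\Omega|\le C(W+\ln L)$. All but at most two components of $\Omega$ have length at least $1$. By (\ref{nodes}), the number of nodes in $\Omega$ is therefore at most
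\[
2+|\Omega|+\frac1{2\pi^2}\int_\Omega m+\frac1\pi\sum_{z\in Z}\int_\Omega\beta(x-z)\,dx.
\]
The term containing $m$ is at most $V+L+(A+5)|\Omega|$. The set $Z\cap X$ is admissible, so by (\ref{beta}) its points contribute at most $\nu N$ to the last term. A point $z\notin X$ contributes at most $Ce^{-\dist(z,X)/2}$, and these contributions add up to at most $CL$ by Lemma \ref{pack}(a). Including the $2M$ new shifts, we obtain
\[
q\le n\le V+\nu N+C(L+W\ln L).
\]
The construction can be summarized as follows.

\begin{algorithm}[Common shifts]
Input $\alpha$, $H$, $\kappa$, $L$.
\begin{enumerate}
\item Take $Z=\emptyset$ if $\alpha\le1/2$, and $Z$ as in Lemma \ref{fekete} otherwise.
\item Form $E$ by (\ref{E}) and solve (\ref{nodes}) for the nodes with $\alpha\dist(y_j,J)\le L+A$.
\item Factorize $\sigma I+\mathcal L$ for $\sigma=e^{y_j}$, $y_j\in\Omega$, and for the interpolation shifts.
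\item For each required $h\in H$, compute (\ref{coef}), transfer the coefficients of the nodes outside $\Omega$ by interpolation, and apply (\ref{form}).
\end{enumerate}
\end{algorithm}

\section{A lower bound for arbitrary shifts}\label{S5}

Let $Q$ satisfy (\ref{defq}) with $n=q$, and let $r_s$, $s\in J$, be the corresponding rational approximations. In this section $Z$ is an admissible subset of $J\cap X$ with $\#Z=N$, and $U$, $B$ refer to this set. We show that the Blaschke product of the common poles is small on the negative axis, and then integrate its logarithm.

\subsection{Splitting the Blaschke product}

The function
\[
\zeta(\lambda)=\sqrt{\frac{1-\lambda}{1-\lambda/\kappa}}
\]
maps the complement of $\overline\Sigma$ in the Riemann sphere conformally onto the right half-plane. List the zeros of $Q$ with multiplicity and, if $\kappa<\infty$, add $\infty$ with multiplicity $q-\deg Q$. Let $\zeta_j$ be the images of these points, of which there are at most $q$, and put
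\[
p(\lambda)=\prod_j\frac{\zeta(\lambda)-\zeta_j}{\zeta(\lambda)+\bar\zeta_j}.
\]
Then $|p|\le1$. Since $|r_s|\le2$ on $\Sigma$, the maximum principle gives $|pr_s|\le2$ for every $s\in J$.

We pass to $S$ through $\lambda=-e^y$, so that both points $x\pm i\pi$ correspond to $\lambda=e^x$. Define
\begin{gather*}
\chi(y)=\exp\big(-2L(e^{-y/4}+\kappa^{-1/4}e^{y/4})\big),\\
b(y)=\chi(y)\,p(-e^y),\qquad \rho_s(y)=b(y)\,r_s(-e^y).
\end{gather*}
The functions $b$ and $\rho_s$ are analytic inside $S$ and extend continuously to $S$, with $|b|\le|\chi|$ and $|\rho_s|\le2|\chi|$. Since $\cos(t/4)\ge1/2$, we have $|\chi|\le1$ on $S$, and $|\chi|\le e^{-L}$ when $x\notin X$.

With $a_\pm(y)=1+e^{\alpha(y-s\pm i\pi)}$, set
\[
\Phi_s=\frac{a_+(b-a_-\rho_s)}{a_+-a_-},\qquad \Psi_s=\frac{a_-(a_+\rho_s-b)}{a_+-a_-}.
\]
The denominator equals $2i\sin(\alpha\pi)e^{\alpha(y-s)}$. So both functions are analytic inside $S$, continuous on $S$, and bounded by $Ce^{\alpha|x-s|}$. They satisfy
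\begin{gather}
\Phi_s+\Psi_s=b,\label{split}\\
|\Phi_s(x+i\pi)|+|\Psi_s(x-i\pi)|\le Ce^{-L+\alpha|x-s|},\qquad x\in\mathbb R,\label{small}\\
\Phi_s(s+i\theta)=\Psi_s(s-i\theta)=0\qquad\text{if }\alpha>1/2.\label{zeros}
\end{gather}
Identity (\ref{split}) is immediate, and (\ref{zeros}) follows from $a_\pm(s\pm i\theta)=0$. For (\ref{small}), observe that $a_-(x+i\pi)=1/f_s(x)$. On the upper side, for $x\in X$, we thus have $b-a_-\rho_s=a_-b\,(f_s(x)-r_s(e^x))$, and (\ref{defq}) applies. For $x\notin X$ we use $|\chi|\le e^{-L}$ instead. The lower side is treated in the same way, using $a_+(x-i\pi)=1/f_s(x)$.

The right side of (\ref{split}) does not depend on $s$. This forces each $\Phi_s$ to be small at the zeros (\ref{zeros}) of all the others, which gives the term $U$ in the next estimate.

\begin{proposition}\label{point}
If $x_0\in\mathbb R$ and $\phi(x_0)>0$, then
\[
|b(x_0)|\le CL\,e^{-\phi(x_0)/2-U(x_0)}.
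\]
\end{proposition}

\begin{proof}
Let $s$ be a point of $J$ nearest to $x_0$, and write $\phi_0=\phi(x_0)=L-\alpha|x_0-s|$. By (\ref{split}) and (\ref{small}),
\begin{equation}\label{sides}
|\Phi_s(x+i\pi)|\le Ce^{-\phi_0+|x-x_0|},\qquad |\Phi_s(x-i\pi)|\le Ce^{|x-x_0|}.
\end{equation}
For $z\in Z$ we have $\Phi_s-\Phi_z=\Psi_z-\Psi_s$. By (\ref{small}), this function is bounded by $Ce^{-L+|z-s|+|x-z|}$ on \emph{both} sides of $S$. We multiply it by $e^{-(y-z)^2}$, apply the maximum principle, and use (\ref{zeros}) for $\Phi_z$. Since $|z-s|\le2|z-x_0|$, we get
\begin{equation}\label{near}
|\Phi_s(z+i\theta)|\le Ce^{-L+2|z-x_0|}.
\end{equation}

Now consider
\[
F(y)=\frac{\Phi_s(y)}{B(y)}\exp\left(-\frac{i\phi_0}{2\pi}(y+i\pi)-(y-x_0)^2\right).
\]
The first term in the exponent has real part $\phi_0(\pi+t)/(2\pi)$. By (\ref{sides}), $|F|\le Ce^{|x-x_0|-(x-x_0)^2}$ on $\partial S$. The only possible poles of $F$ are simple ones at $z+i\theta$, $z\in Z$, and admissibility gives
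\[
|B'(z+i\theta)|=\frac1{4\cos(\theta/2)}\exp\Big(-\sum_{z'\ne z}\gamma(z-z')\Big)\ge\frac14e^{-\nu L/2}.
\]
By (\ref{near}), (\ref{nu}) and $\phi_0\le L$, the residue of $F$ at $z+i\theta$ has modulus at most $Ce^{2|z-x_0|-(z-x_0)^2}$. By Lemma \ref{pack}(a), these bounds add up to at most $CL$.

The poles are at distance at least $\theta$ from $x_0$. The residue theorem for $F(y)/(y-x_0)$ on $S$ therefore gives $|F(x_0)|\le CL$, that is,
\[
|\Phi_s(x_0)|\le CL\,e^{-\phi_0/2-U(x_0)}.
\]
The triples $(\Psi_s^*,\Phi_s^*,b^*)$ also satisfy (\ref{split})--(\ref{zeros}), so the same bound holds for $|\Psi_s(x_0)|$. The claim follows from (\ref{split}).
\end{proof}

\subsection{The final estimate}

For real $x$ let $\xi(x)=2\ln\zeta(-e^x)=\ln\frac{1+e^x}{1+e^x/\kappa}$. Then
\[
0<\xi'(x)<1,\qquad 1-\xi'(x)\le e^{-x}+e^x/\kappa.
\]
By conformal invariance, $-\ln|p(-e^x)|=\sum_jG(\xi(x),2\ln\zeta_j)$. By (\ref{mass}), the integral of each term with respect to $\xi$ is at most $\pi^2$. Hence
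\[
\pi^2q\ge\int_{\mathbb R}\ln\frac1{|p(-e^x)|}\,\xi'(x)\,dx.
\]
The integrand is nonnegative, so we may restrict the integral to $\Omega_0=\{x\in X:\phi(x)>0\}$. There Proposition \ref{point} gives
\[
\ln\frac1{|p(-e^x)|}\ge\frac{\phi(x)}2+U(x)-C\ln L-2L(e^{-x/4}+\kappa^{-1/4}e^{x/4}).
\]
The two subtracted terms contribute at most $CW\ln L+16L$. Also $\phi/2+U\le CL$ and $\int_X(1-\xi')\le2$. It follows that
\begin{equation}\label{almost}
\pi^2q\ge\pi^2V+\int_{\Omega_0}U-C(L+W\ln L).
\end{equation}
For $\alpha\le1/2$ this is the required bound.

For $\alpha>1/2$, identity (\ref{mass}) gives $\int_{\mathbb R}U=\pi^2\nu N$, and we estimate the part outside $\Omega_0$ using $G(x,i\theta)\le Ce^{-|x|/2}$. The complement of $X$ contributes at most $CL$, by Lemma \ref{pack}(a). The set $\{\phi=0\}$ is at distance at least $L$ from $Z$, so it contributes at most $CNe^{-L/2}$. Since $\Omega_0$ contains every point of $X$ within distance $1$ of $Z$, Lemma \ref{pack}(a) also gives $N\le CL(W+1)$. Thus
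\[
\int_{\Omega_0}U\ge\pi^2\nu N-C(L+W).
\]
Inserting this in (\ref{almost}) completes the proof of Theorem \ref{main}.

\begin{remark}
The lower bound also holds for rational Krylov methods whose poles are fixed in advance. Let $n<q$ and let $Q\in\Pi_n$ have no zeros in $\Sigma$. Since $\Pi_n/Q$ is finite-dimensional, for some $h\in H$ its uniform distance from $\mathcal R_{h,\alpha}$ exceeds $\varepsilon$ on a compact subset of $\Sigma$. The Hahn-Banach theorem gives a measure $\mu$ on that set, of total variation $1$, that annihilates $\Pi_n/Q$ and satisfies $|\int\mathcal R_{h,\alpha}\,d\mu|>\varepsilon$. Let $\mathcal L$ be multiplication by $\lambda$ in $L^2(|\mu|)$, and let $v=1$. Then $\|\mathcal R_{h,\alpha}(\mathcal L)v-r(\mathcal L)v\|>\varepsilon$ for every $r\in\Pi_n/Q$.
\end{remark}

\section{Separated and dense step sizes}\label{S6}

The distance $\delta$ between points of $J$ corresponds to the ratio $\exp(2\pi^2/L)$ between step sizes. We can evaluate $N$ on both sides of this ratio.

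\begin{proposition}\label{count}
Let $\alpha>1/2$.
\begin{itemize}
\item[(a)] If the points of $J\cap X$ are at least $\delta$ apart, then $N=\#(J\cap X)$.
\item[(b)] If $J\cap X$ has convex hull $[a,b]$ and meets every closed subinterval of $[a,b]$ of length $\delta$, then
\[
N=(b-a)/\delta+O\big(L+(b-a)\ln L\big).
\]
\end{itemize}
\end{proposition}

\begin{proof}
In case (a), the sums in (\ref{adm}) for $Z=J\cap X$ are at most $2\sum_{j\ge1}\gamma(j\delta)\le\delta^{-1}\int\gamma=\nu L/2$.

In case (b), the upper bound is Lemma \ref{pack}(c). For the lower bound set $\delta'=\delta\,(1+20\ln L/(\nu L))$ and choose
\[
z_k\in J\cap[a+k\delta',\,a+k\delta'+\delta],\qquad 0\le k<\lfloor(b-a)/\delta'\rfloor.
\]
For $j\ge1$ we have $z_{k+j}-z_k\ge(j-1)\delta'+(\delta'-\delta)$, and $\delta'-\delta\ge L^{-2}$. The sums in (\ref{adm}) are therefore at most
\[
2\gamma(L^{-2})+\frac1{\delta'}\int\gamma\le5\ln L+\frac{\nu L}2\,\frac\delta{\delta'}\le\frac{\nu L}2.
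\]
So the $z_k$ form an admissible set, and it has the required cardinality.
\end{proof}

We now derive (\ref{ladder}). In that case $X=[0,+\infty)$, and $J$ has convex hull $[0,\ell/\alpha]$ and gaps of length at most $1/\alpha$. Hence $\phi=L+O(1)$ on the convex hull, and
\[
V=\frac{L^2+2L\ell}{4\pi^2\alpha}+O(\ell),\qquad W=\frac{L+\ell}\alpha.
\]
Let $\alpha>1/2$. If $K-1\le L\ell/(2\pi^2)$, Proposition \ref{count}(a) gives $N=K$. Otherwise Proposition \ref{count}(b) gives $N=L\ell/(2\pi^2)+O(L+\ell\ln L)$. Theorem \ref{main} now yields (\ref{ladder}) for every $\alpha$.

For (\ref{allh}), note that when $\alpha\dist(s,X)>L$, the function $f_s$ is within $e^{-L}$ of one of the constants $0$, $1$ on $X$. Such step sizes impose no condition on $Q$, so we may take $J=[-L/\alpha,\ln\kappa+L/\alpha]$. Then $W=\ln\kappa$, $V=L\ln\kappa/(2\pi^2)$ and
\[
\nu N=\alpha\nu\,\frac{L\ln\kappa}{2\pi^2}+O(L+\ln\kappa\,\ln L).
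\]
Since $1+\alpha\nu=\max\{1,2\alpha\}$, formula (\ref{allh}) follows.

\begin{remark}
If $\alpha>1/2$ and all points of $J$ are at least $\delta$ apart, then $Z=J$ has both properties in Lemma \ref{fekete}, and $\omega_s=0$ for every $s\in J$. In this case, as for $\alpha\le1/2$, no optimization is needed. The rule of Section \ref{S3} is then a single quadrature formula for (\ref{kato}), with positive weights $\pi/\psi'(y_j)$ independent of $h$.
\end{remark}

\section{Conclusions}

For fixed $\alpha$ and small tolerance, the least number of shifts that serve a compact set of step sizes is $V+\nu N$, up to $O(L+W\ln L)$. Distinct real shifts attain this count, and complex or repeated shifts cannot improve it beyond the remainder. The second term appears only for $\alpha>1/2$, when the poles of Kato's density are closer to the real axis than those of the resolvent kernel.

The result is asymptotic. We have not tracked the dependence of $C$ and $L_0$ on $\alpha$, and we have not tested the rule at practical tolerances. The remainder is also too large to identify the cost of adding one step size to a fixed finite set, which would require a finer analysis.

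\end{document}
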